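# How much of a stepped wedge trial can a constant-effect mixed model safely use?

Claude

*Autonomous unpublished manuscript*

**Summary.** When the treatment effect in a stepped wedge trial changes over time, the usual constant-effect linear mixed model estimates a combination of effects with some negative weights, and its sign can be wrong. We find in closed form the most precise estimator without negative weights, for every allocation of clusters and every nested exchangeable working correlation. It is the same mixed model, fitted after an explicit set of treated cluster-periods is deleted. In the Gaussian model, its Wald test is the most powerful test, against a constant benefit, of the hypothesis that treatment never helps. In the standard design with $J$ sequences and a baseline period, one deletion works for all values of the variance components. It retains the cluster-periods inside a circle: period $j$ of sequence $z$ is kept when $j(j+1)+(J-z)(J-z+1)<J(J+1)$. Under the working covariance, this analysis always keeps at least $3/4$ of the precision of the full analysis. Its worst-case efficiency tends to $6(\pi-3)\approx0.85$ as $J$ grows, and this constant cannot be improved. Inference remains valid when every part of the working model, including the treatment effect structure, is misspecified.

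## 1. Introduction

In a stepped wedge cluster randomized trial (SW-CRT), clusters cross from control to treatment at randomized times. The standard analysis is a linear mixed model with period effects and one treatment coefficient (Hussey and Hughes, 2007). Wang, Wang and Li (2024) showed that such models tolerate misspecified covariate terms, random effects and error distributions, provided that the treatment effect structure is correct.

Their Remark 1 makes two further observations. The coefficients of a saturated treatment effect model can be averaged with weights chosen for precision. The constant-effect model also estimates a weighted average, but some of its weights can be negative. Together these suggest a question: *among all averages with nonnegative weights, which one does the trial estimate most precisely, and can an ordinary mixed model deliver it?* Such an average equals the treatment effect when the effect is constant, and always lies between the smallest and largest effects.

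Kenny et al. (2022) derived the negative weights under exposure-time heterogeneity, and Lee, Turner and Kenny (2024) treated calendar-time heterogeneity. The same problem affects two-way fixed effects regression (de Chaisemartin and D'Haultfœuille, 2020; Goodman-Bacon, 2021). The available remedies can be expensive. Working independence avoids negative weights but discards within-cluster comparisons. Efficient estimators of a prespecified average (Borusyak, Jaravel and Spiess, 2024) must use cells with few concurrent controls. Halkiewicz and Alexeev (2026) show that adding a never-treated arm removes the negative exposure-time weights of the fixed effects estimator only if that arm holds at least a fraction $(J-1)/(J+1)$ of the clusters.

The closest work is Arkhangelsky and Imbens (2022), who impose nonnegativity on the treated weights of a panel estimator and obtain the weights from a quadratic program. Our optimization problem is the random-effects version of theirs, without their restrictions from an assignment model. Choosing an estimand for precision follows Crump et al. (2009), and Jakiela (2021) drops late periods as a diagnostic. To our knowledge, the program has not been solved explicitly for staggered rollout, and no deletion rule is known that is both valid for all variance components and nearly efficient.

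We make three contributions. First, we solve the program for every stepped wedge allocation and show that its solution is a mixed model with shortened follow-up. That follow-up cannot be extended, and no valid test is more powerful. Second, for the standard design we show that a single circular rule, fixed in advance, works at every intracluster correlation, and we find its sharp efficiency constants. Third, we give inference that requires no part of the working model to be correct. Proofs are in the Appendix.

## 2. Notation and assumptions

Consider $I$ clusters and periods $j=0,\dots,J$, with $J\ge2$. Cluster $i$ starts treatment in period $Z_i\in\{1,\dots,J\}$, and sequence $z$ contains $I_z=I\pi_z\ge1$ clusters. We call the pair $(z,j)$ a *cell*. Its treatment indicator is $D_{zj}=1\{z\le j\}$.

Individual $k$ in the source population of cluster $i$ has baseline covariates $X_{ik}$ and potential outcomes $Y_{ijk}(z)$. For $z>j$, the outcome is the untreated value $Y_{ijk}(0)$. In period $j$, $N_{ij}\ge1$ of the $N_i$ individuals are enrolled, and $\bar Y_{ij}$ and $\bar X_{ij}$ denote their averages. We use the framework of Wang, Wang and Li (2024).

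**A1.** (*Super-population sampling*) Clusters are independent and identically distributed, with bounded $N_i$ and finite second moments. Given $N_i$, all individuals in a cluster have the same marginal law of potential outcomes and covariates.

**A2.** (*Randomization*) The assignments are independent of the potential outcomes, covariates, population sizes and enrollment. We condition on the assignments.

**A3.** (*Non-informative enrollment*) Given $N_i$, enrollment is independent of the potential outcomes and covariates.

The working model is

$$
\bar Y_{ij}=\beta_{0j}+\beta_ZD_{Z_ij}+\beta_X^\top\bar X_{ij}+\alpha_i+e_{ij},\qquad \operatorname{var}(\alpha_i)=\tau^2,\quad \operatorname{var}(e_{ij})=1/h_j, \tag{1}
$$

with independent random terms. When $N_{ij}=n_j$, it is induced by the individual-level nested exchangeable model with cluster-period variance $\kappa^2$ and residual variance $\sigma^2$, where $1/h_j=\kappa^2+\sigma^2/n_j$. The two models then have the same score equations for $\beta_{0j}$ and $\beta_Z$. When sizes differ between clusters, we fit (1) to the unweighted means.

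If the baseline outcome is not modeled, we put $h_0=0$. Define

$$
g_0=h_0+\tau^{-2},\qquad g_j=h_j\quad(1\le j\le J).
$$

Unless stated otherwise, $0<g_0<\infty$. Fixed cluster effects correspond to $g_0=h_0$, and working independence is the limit $g_0=\infty$.

Let $\tilde Y_{ij}=\bar Y_{ij}-\beta_X^\top\bar X_{ij}$ and $R_{ij}=\tilde Y_{ij}-(h_0/g_0)\tilde Y_{i0}$ for $j\ge1$. Under (1), the vector $R_i$ is uncorrelated with $\tilde Y_{i0}$ and has covariance

$$
\Sigma=\operatorname{diag}(1/g_1,\dots,1/g_J)+g_0^{-1}\mathbf 1\mathbf 1^\top. \tag{2}
$$

The period effects are free, so generalized least squares gives the same estimate of $\beta_Z$ from the $R_i$ as from the original means. We treat $\beta_X$ and the variance components as given until Section 6.

## 3. Treatment effect estimands and convex estimators

The effect in period $j$ after $d$ periods of exposure is $\Delta_j(d)=E\{Y_{ijk}(j-d+1)-Y_{ijk}(0)\}$. We place no restriction on these effects. Write $\delta_{zj}=\Delta_j(j-z+1)$ for a treated cell and $\delta_{zj}=0$ otherwise. Conditioning on $N_i$ and on enrollment shows that, under A1–A3,

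$$
E(R_{ij}\mid Z_i=z)=\mu_j+\delta_{zj}
$$

for some constants $\mu_j$, whether or not (1) holds.

For arrays indexed by cells, define

$$
\langle u,v\rangle=\sum_{z=1}^J\sum_{j=0}^J\pi_zg_ju_{zj}v_{zj}.
$$

Call $v$ *balanced* if $\sum_jg_jv_{zj}=0$ for every $z$ and $\sum_z\pi_zv_{zj}=0$ for every $j$. Equivalently, $v$ is orthogonal to every *additive* array $x_z+y_j$.

Let $\bar R_{zj}$ be the mean of $R_{ij}$ in sequence $z$. The linear combinations of these means that are unbiased under a constant effect are

$$
\hat\Delta(v)=\frac1{\langle v,D\rangle}\sum_{z=1}^J\sum_{j=1}^J\pi_zg_jv_{zj}\bar R_{zj},\qquad v\text{ balanced},\quad\langle v,D\rangle>0.
$$

The first balance condition merely defines $v_{z0}$. Such an estimator has mean $\sum_{z\le j}w_{zj}\delta_{zj}$, where the weights $w_{zj}=\pi_zg_jv_{zj}/\langle v,D\rangle$ sum to one over the treated cells. Under (2), its variance is $1/\{IQ(v)\}$, where

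$$
Q(v)=\langle v,D\rangle^2/\langle v,v\rangle
$$

is its *precision*.

We call $\hat\Delta(v)$ *convex* if $w_{zj}\ge0$ in every treated cell. This is exactly the condition that nonnegative effects cannot produce a negative expectation. By the Gauss–Markov theorem, maximizing $Q$ over convex estimators is the same as finding the least variable convex combination of the saturated model's coefficients.

## 4. The most precise convex estimator is a linear mixed model

A *schedule* is a set of cells $\mathcal S=\{(z,j):j\le L_z\}$ with $L_1\le\dots\le L_J\le J$. We require it to contain every control cell and at least one treated cell with $j<J$. The *fit on $\mathcal S$* is the generalized least squares estimator of $\beta_Z$ in (1) that uses only those cells. We write $Q_{\mathcal S}$ for its precision.

Let $a_z=g_0+\dots+g_{z-1}$, the precision that a cluster in sequence $z$ accumulates before treatment, and let $P_z=\sum_{k\ge z}\pi_k$. Give each sequence and each period a score:

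$$
A_z=\sum_{k=1}^J\pi_k\min(a_k,a_z),\qquad B_j=\sum_{k=1}^j\pi_ka_k,\qquad A_0=B_0=0.
$$

Both scores increase strictly to the same value $T=A_J=B_J$. On $(0,T]$, define

$$
p(u)=P_z\ \text{ for }A_{z-1}<u\le A_z,\qquad G(u)=a_j\ \text{ for }B_{j-1}<u\le B_j,\qquad F(t)=\int_0^t\frac{du}{p(u)G(u)}.
$$

**Theorem 1.** *The set $\mathcal S^*=\{(z,j):B_j<A_z\}$ is a schedule. Let $\hat\Delta^*$ be the fit on $\mathcal S^*$.*

*(a) Its precision and its weights on the treated cells are*

$$
Q^*=\sum_{z\le j}\pi_zg_j\{F(A_z)-F(B_j)\}_+,\qquad w^*_{zj}=\pi_zg_j\{F(A_z)-F(B_j)\}_+/Q^*.
$$

*(b) It is the unique convex estimator of greatest precision.*

*(c) If the fit on a schedule $\mathcal S$ is convex, then every treated cell of $\mathcal S$ satisfies $B_j\le A_z$, with strict inequality if its weight is positive. Thus $\mathcal S^*$ is the largest schedule on which all treated weights are positive.*

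Explicitly, a treated cell is retained when

$$
\sum_{k=z}^j\pi_ka_k<a_z\sum_{k=z}^J\pi_k.
$$

The first treated period of each sequence $z<J$ is always retained, and period $J$ never is. Since $B_J>A_1$, part (c) also shows that the fit on all cells has a negative weight for every allocation whenever $\tau^2>0$.

*Remark 1.* The proof identifies the optimum with the nonnegative array of least norm having prescribed margins. Such arrays are known to be positive parts of additive arrays, and algorithms for them are available (Calvillo and Romero, 2016; Blondel, Seguy and Rolet, 2018). The positive-part form also appears in the dual problem of Arkhangelsky and Imbens (2022). What we add is the explicit support and the function $F$, on which Section 5 depends.

One might hope to recover the deleted information by a nonlinear procedure, such as testing the treatment effect structure before choosing a model. The next result rules this out. Let $\Phi$ be the standard normal distribution function, and let $q_\alpha=\Phi^{-1}(1-\alpha)$.

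**Theorem 2.** *Suppose that the $R_i$ are Gaussian with known covariance (2). Consider the hypothesis $H_0$ that $\Delta_j(d)\le0$ for all $j$ and $d$, with arbitrary period effects. Against a constant effect $\Delta>0$, every level-$\alpha$ test of $H_0$ has power at most*

$$
\Phi\{\Delta(IQ^*)^{1/2}-q_\alpha\}.
$$

*The test that rejects when $(IQ^*)^{1/2}\hat\Delta^*>q_\alpha$ has level $\alpha$ and attains this bound for every $\Delta>0$. It has at least this power whenever all effects are at least $\Delta$.*

## 5. One circle for every intracluster correlation

The *standard design* has $\pi_z=1/J$ and $g_1=\dots=g_J$. Rescale so that this common value is one, and write $r=g_0$. If the baseline period is modeled like the other periods, with $n$ individuals per cluster-period, then

$$
r=1+(\kappa^2+\sigma^2/n)/\tau^2\in[1,\infty].
$$

The endpoints $r=1$ and $r=\infty$ are fixed cluster effects and working independence.

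Here $2JB_j=j(j+2r-1)$ and $2J(T-A_z)=(J-z)(J-z+1)$. The optimal schedule is therefore

$$
\mathcal C_r=\{(z,j):\ j(j+2r-1)+(J-z)(J-z+1)<J(J+2r-1)\}. \tag{3}
$$

These are the cells inside a circle centered at $(z,j)=(J+\tfrac12,\tfrac12-r)$.

The circle depends on variance components that are unknown when the analysis is planned. It is enough, however, to use the smallest possible circle.

**Theorem 3.** *In the standard design, fix $0<r_0<\infty$. For every $r\in[r_0,\infty]$, the fit on $\mathcal C_{r_0}$ gives positive weight to every retained treated cell. In particular, with a baseline period, the fit on*

$$
\mathcal C_1=\{(z,j):\ j(j+1)+(J-z)(J-z+1)<J(J+1)\}
$$

*is convex under the independence, exchangeable and nested exchangeable working models, for all values of their variance components.*

By Theorem 1(c), no larger schedule has positive weights for all $r\ge1$. Without a baseline outcome, $r$ can be any positive number. In that case $\mathcal C_{1/J}$ works for all $r$, because (3) selects the same cells throughout $0<r\le1/J$.

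We next measure the precision lost. Write $e_{\mathcal S}(r)=Q_{\mathcal S}(r)/Q_{\rm all}(r)$, where $Q_{\rm all}$ is the precision of the usual fit on all cells. By Theorem 1, $e^*(r)=e_{\mathcal C_r}(r)$ is the greatest efficiency of any convex estimator.

**Theorem 4.** *Consider the standard design.*

*(a) If $J\to\infty$ and $(J+r)/J\to\varrho\in[1,\infty)$, then*

$$
e^*(r)\longrightarrow\frac{12\varrho}{2\varrho-1}\left\{\varrho^2\arcsin\frac1\varrho+\frac{(2\varrho^2+1)\sqrt{\varrho^2-1}-2\varrho^3}{3}-\varrho+\frac16\right\}.
$$

*The limit equals $6(\pi-3)$ at $\varrho=1$ and increases to one as $\varrho\to\infty$.*

*(b) For every $J\ge2$ and $r\in[1,\infty]$, we have $e_{\mathcal C_1}(r)\ge3/4$. Equality holds when $J=2$ and $r=1$.*

*(c) As $J\to\infty$, both $\inf_{r\ge1}e_{\mathcal C_1}(r)$ and $\inf_{r\ge1}e^*(r)$ tend to $6(\pi-3)=0.8495\ldots$.*

Thus the circle fixed in advance has the same limiting worst-case efficiency as the best convex estimator chosen with knowledge of $r$.

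*Remark 2.* The usual convex alternatives have no such guarantee. The efficiency of working independence tends to zero as $\tau^2\to\infty$. At $r=1$, the equally weighted average of the saturated model's coefficients has efficiency

$$
\frac{3(J-1)}{J+2}\left\{\frac{2J}{J+1}\sum_{k=1}^J\frac1k-1\right\}^{-1}\sim\frac{3}{2\log J}. \tag{4}
$$

## 6. Model-robust inference with estimated variance components

We now drop all assumptions of the working model. Let $\hat\Delta$ be either the estimator of Theorem 1, or the fit on $\mathcal C_1$ in a standard design with a baseline period. In both cases, substitute estimates of $\beta_X$ and the variance components. If $\hat\tau^2=0$, the estimator of Theorem 1 is understood as ordinary least squares, which is convex. With equal cluster-period sizes, the second case includes the usual individual-level maximum likelihood fit to the data in $\mathcal C_1$.

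Write

$$
\hat\Delta=\sum_z\frac1{I_z}\sum_{i:Z_i=z}U_i,\qquad U_i=\sum_{j=0}^J\hat c_{Z_ij}\,(\bar Y_{ij}-\hat\beta_X^\top\bar X_{ij}),
$$

where the $\hat c_{zj}$ are the coefficients of the fit. On treated cells they are the weights $\hat w_{zj}$. Let $s_z^2$ be the sample variance of the $U_i$ in sequence $z$, and define

$$
\hat V=\sum_zs_z^2/I_z,\qquad\theta_I=\sum_{z\le j}\hat w_{zj}\delta_{zj}.
$$

**Theorem 5.** *Assume A1–A3, and let $I\to\infty$ with $J$ and the $\pi_z$ fixed. Suppose that $\hat\beta_X$ and $\hat\tau^2$ converge in probability to finite constants, and that $\hat h_j$ converges to a positive finite constant for each modeled period. Then $I\hat V$ converges in probability to a constant. If that constant is positive,*

$$
\hat V^{-1/2}(\hat\Delta-\theta_I)\xrightarrow{d}N(0,1).
$$

*Moreover, $\min_{j,d}\Delta_j(d)\le\theta_I\le\max_{j,d}\Delta_j(d)$ in every sample.*

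Under a constant effect, $\theta_I=\Delta$ and the Wald interval has its usual meaning. Under any other structure, it covers a weighted average with nonnegative weights that can be reported. In particular, the one-sided Wald test has asymptotic rejection probability at most $\alpha$ whenever no $\Delta_j(d)$ is positive.

## 7. Numerical illustration

All numbers in this section are computed from the formulas above. Table 1 shows the weights for $J=6$ and $r=1$.

**Table 1.** Weights on treated cells. The first entry is $140w_{zj}$ for the fit on all cells, and the second is $416w^*_{zj}$ for the fit on $\mathcal C_1$. A cross marks a deleted cell.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | $j=6$ |
|---|---|---|---|---|---|---|
| $z=1$ | 20, 50 | 13, 25 | 6, × | −1, × | −8, × | −15, × |
| $z=2$ | | 19, 61 | 12, 36 | 5, 6 | −2, × | −9, × |
| $z=3$ | | | 18, 66 | 11, 36 | 4, × | −3, × |
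| $z=4$ | | | | 17, 61 | 10, 25 | 3, × |
| $z=5$ | | | | | 16, 50 | 9, × |
| $z=6$ | | | | | | 15, × |

The circle deletes some cells whose original weights are positive, such as $(1,3)$. By Theorem 1(c), deleting only the negatively weighted cells would create a new negative weight. For the learning curve $\Delta_j(d)=d-1$, which is never negative, the full fit has mean $-0.50$ and the fit on the circle has mean $0.32$.

**Table 2.** Efficiency relative to the fit on all cells. For the circle, the smaller of the first two rows is the worst case over all $r\ge1$ (Appendix A.5).

| $J$ | 2 | 3 | 4 | 5 | 6 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Circle $\mathcal C_1$, $r=1$ | 0.750 | 0.800 | 0.815 | 0.827 | 0.832 | 0.842 | 0.850 |
| Circle $\mathcal C_1$, $r=\infty$ | 1.000 | 0.875 | 0.967 | 0.917 | 0.897 | 0.886 | 0.863 |
| Saturated average, $r=1$ | 0.750 | 0.686 | 0.643 | 0.611 | 0.586 | 0.520 | 0 |

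## 8. Discussion

A constant-effect mixed model needs a correct treatment effect structure for its coefficient to represent a common effect. To estimate a proper average of effects, it needs only to stop following each sequence at the boundary in Theorem 1. In a long standard trial, $\mathcal C_1$ contains a fraction $\pi/4\approx0.79$ of the cluster-periods and keeps about $0.85$ of the precision. Since the rule is known in advance, the remaining outcomes need not be collected for this analysis.

Three limitations should be noted. First, the estimand is chosen for precision and emphasizes short exposures. For large $J$, the longest exposure in $\mathcal C_1$ is about $(\sqrt2-1)J$ periods. If long-term effects are the main interest, a duration-specific or saturated analysis is still needed.

Second, the efficiency statements assume that covariance (2) is correct and common to all clusters. Convexity and Theorem 5 do not need this, and they allow unequal cluster-period sizes through the analysis of means. We have not shown that the circle makes an individual-level fit convex when sizes are unequal, nor treated a decaying working correlation.

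Third, Theorem 5 requires many clusters per sequence. Small-sample variance estimation for these fits remains to be studied.

## Appendix: Proofs

### A.1 Lemmas

**Lemma 1.** *The fit on a schedule $\mathcal S$ is $\hat\Delta(v)$, where $v$ is the unique balanced array that vanishes outside $\mathcal S$ and for which $D-v$ is additive on $\mathcal S$. Moreover, $Q_{\mathcal S}=\langle v,D\rangle=\langle v,v\rangle>0$.*

*Proof.* Generalized least squares gives equal coefficients to clusters in the same sequence. By the Gauss–Markov theorem, it maximizes $Q$ over balanced arrays supported on $\mathcal S$. Up to scale, the maximizer is the orthogonal projection of $D$ on that subspace. Among arrays on $\mathcal S$, the orthogonal complement of the subspace consists of the additive arrays, which gives the characterization. Finally, $\mathcal S$ contains a treated cell $(z,j)$ with $j<J$ and the control cells $(z,0)$, $(J,0)$ and $(J,j)$. Hence $D$ is not additive on $\mathcal S$, and $v\ne0$. ∎

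For the second lemma, consider the standard design. For $f\in\mathbb R^J$, put $\|f\|^2=J^{-1}\sum_zf_z^2$, and let $\bar f_k$ be the mean of $f_k,\dots,f_J$. Define $(\Pi_kf)_z=(f_z-\bar f_k)1\{z\ge k\}$. These are nested orthogonal projections, with $\Pi_J=0$. Hence $E_k=\Pi_k-\Pi_{k+1}$, for $k<J$, are mutually orthogonal projections, and

$$
(E_kf)_z=\begin{cases}0,&z<k,\\ f_k-\bar f_k,&z=k,\\ \bar f_{k+1}-\bar f_k,&z>k.\end{cases} \tag{5}
$$

Given a schedule, let $z_j$ be the first sequence retained in period $j$, for $j\le L_J$. Write $D_j$ for the $j$th column of $D$.

**Lemma 2.** *Put $\xi_k=\sum_{j=1}^{L_k}E_kD_j$, which does not depend on $r$. The array in Lemma 1 and its precision satisfy*

$$
v_{\cdot j}=\Pi_{z_j}D_j-\sum_{k=z_j}^{J-1}\frac{\xi_k}{r+L_k},\qquad Q_{\mathcal S}(r)=\sum_{j=1}^{L_J}\|\Pi_{z_j}D_j\|^2-\sum_{k=1}^{J-1}\frac{\|\xi_k\|^2}{r+L_k}.
$$

*If $v_{zj}=D_{zj}+x_z+y_j$ on $\mathcal S$, then $E_kx=-\xi_k/(r+L_k)$.*

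*Proof.* Balance within each period gives $v_{\cdot j}=\Pi_{z_j}(D_j+x)$. Balance within each sequence gives $\sum_jg_j\Pi_{z_j}(D_j+x)=0$. Now $E_k\Pi_{z_j}$ equals $E_k$ if $j\le L_k$ and zero otherwise. Applying $E_k$ and using $D_0=0$ yields $\xi_k+(r+L_k)E_kx=0$. Substitution into $v$ and $\langle v,D\rangle$ proves the formulas. ∎

The fit is continuous in $1/r$, so the formulas extend to $r=\infty$. For the fit on all cells, $L_k=J$, and $\sum_k\|\xi_k\|^2$ is the variance of a uniform variable on $\{1,\dots,J\}$. This recovers the formula of Hussey and Hughes (2007):

$$
Q_{\rm all}(r)=\frac{J^2-1}{6J}-\frac{J^2-1}{12(J+r)}. \tag{6}
$$

### A.2 Proof of Theorem 1

We have $A_z=B_{z-1}+a_zP_z$, so every control cell belongs to $\mathcal S^*$. Also $A_z-B_z=a_zP_{z+1}>0$ for $z<J$. Since both scores increase, $\mathcal S^*$ is a schedule.

*(a)* Define

$$
M_{zj}=\{F(A_z)-F(B_j)\}_+=\int_0^T\frac{1\{B_j<u\le A_z\}}{p(u)G(u)}\,du.
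$$

Note that $G(u)=\sum_jg_j1\{B_j<u\}$ and $p(u)=\sum_z\pi_z1\{A_z\ge u\}$. Also $A_k-A_{k-1}=g_{k-1}P_k$ and $B_l-B_{l-1}=\pi_la_l$. Therefore

$$
\sum_jg_jM_{zj}=\int_0^{A_z}\frac{du}{p(u)}=a_z,\qquad\sum_z\pi_zM_{zj}=\int_{B_j}^T\frac{du}{G(u)}=P_{j+1},
$$

where $P_{J+1}=0$. These are also the margins of the control indicator $1-D$. Hence $v^*=M-(1-D)$ is balanced. It vanishes outside $\mathcal S^*$, where $M=0$ and $D=1$.

Put $K_{zj}=\{F(B_j)-F(A_z)\}_+$. This array is nonnegative and vanishes on $\mathcal S^*$, in particular on all control cells. In every cell,

$$
D_{zj}+K_{zj}-v^*_{zj}=1-F(A_z)+F(B_j). \tag{7}
$$

Thus $D-v^*$ is additive on $\mathcal S^*$, and Lemma 1 gives $\hat\Delta^*=\hat\Delta(v^*)$. Since $v^*=M$ on treated cells, (a) follows.

*(b)* Let $\hat\Delta(v)$ be convex. The right side of (7) is additive, so

$$
\langle v,v^*\rangle=\langle v,D\rangle+\langle v,K\rangle\ge\langle v,D\rangle>0.
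$$

The Cauchy–Schwarz inequality gives $Q(v)\le\langle v^*,v^*\rangle=Q^*$. Equality requires $v$ to be proportional to $v^*$.

*(c)* Let $v$ be the array of Lemma 1 for $\mathcal S$, and let $(z,j)\in\mathcal S$ be treated. For any array $f$, define

$$
\Lambda(f)=\sum_{k\ge z}\sum_{l\le j}\pi_kg_l\,(f_{kl}-f_{zl}-f_{kj}+f_{zj}).
$$

All cells in this sum belong to $\mathcal S$, and $\Lambda$ vanishes on additive arrays. Hence $\Lambda(v)=\Lambda(D)=-\Lambda(1-D)$. Writing $\gamma=g_0+\dots+g_j$ and summing over control cells gives

$$
\Lambda(1-D)=\Big(\sum_{k=z}^j\pi_ka_k+\gamma P_{j+1}\Big)-P_za_z-\gamma P_{j+1}=B_j-A_z.
$$

Using the balance of $v$ to rewrite the first three terms of $\Lambda(v)$, we obtain

$$
A_z-B_j=\sum_{k<z}\sum_{l>j}\pi_kg_lv_{kl}+P_z\sum_{l>j}g_lv_{zl}+\gamma\sum_{k<z}\pi_kv_{kj}+P_z\gamma\,v_{zj}.
$$

Every cell on the right is treated. If the fit is convex, the right side is nonnegative, and it is positive when $v_{zj}>0$. ∎

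### A.3 Proof of Theorem 2

We exhibit a least favorable point of $H_0$. Fix an alternative with means $\mu_j+\Delta D_{zj}$, and consider the distribution with means

$$
\mu_j+\Delta F(B_j)-\Delta K_{zj}.
$$

It belongs to $H_0$, with effects $-\Delta K_{zj}$. Subtracting (7) at period $0$ from (7) at period $j$ shows that the difference between the two means is $\Delta(v^*_{zj}-v^*_{z0})$. By (2) and balance,

$$
\Sigma\,(g_jv^*_{zj})_{j\ge1}=(v^*_{zj}-v^*_{z0})_{j\ge1}.
$$

Up to an additive constant, the log likelihood ratio is therefore

$$
\Delta\sum_i\sum_{j\ge1}g_jv^*_{Z_ij}R_{ij}=\Delta IQ^*\hat\Delta^*.
$$

At the chosen null point, $\hat\Delta^*$ has mean zero because $w^*_{zj}K_{zj}=0$. The Neyman–Pearson lemma now gives the power bound.

For arbitrary effects, $\hat\Delta^*$ is normal with mean $\sum w^*_{zj}\delta_{zj}$ and variance $1/(IQ^*)$. The remaining claims follow because the weights are nonnegative and sum to one. ∎

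### A.4 Proof of Theorem 3

Compute $A_z$, $T$, $G$, $F$ and $v^*$ at $r_0$. The vector $x_z=F(A_z)$ is increasing. Put $\eta_z=\bar x_z-x_z\ge0$. For $z<J$,

$$
\eta_z=\frac1{P_z}\sum_{k>z}\pi_k\int_{A_z}^{A_k}\frac{du}{p(u)G(u)}=\frac1{P_z}\int_{A_z}^T\frac{du}{G(u)}=\frac{J-z}{2}\cdot\frac1{T-A_z}\int_{A_z}^T\frac{du}{G(u)}.
$$

Since $G$ is nondecreasing, both factors in the last expression are nonincreasing in $z$. Hence so is $\eta_z$.

Fix a treated cell $(z,j)\in\mathcal C_{r_0}$, so that $z_j\le z\le j<J$. Let $m_j$ be the common value of $\Pi_{z_j}D_j$ on the retained treated cells of period $j$. By (7), $x$ is the sequence term of $v^*$ in the sense of Lemma 2, so $\xi_k=-(r_0+L_k)E_kx$. Applying Lemma 2 at $r$ gives

$$
v_{zj}=m_j+\sum_{k=z_j}^{z}\frac{r_0+L_k}{r+L_k}\,(E_kx)_z.
$$

The ratios lie in $[0,1]$. By (5), the terms with $k<z$ are nonnegative, and $(E_zx)_z=-\eta_z$. Therefore

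$$
v_{zj}\ge m_j-\eta_z\ge m_j-\eta_{z_j}=v^*_{z_jj}>0.
$$

The equality is the preceding formula at $r=r_0$ and $z=z_j$. The last inequality holds because $(z_j,j)$ is a retained treated cell. ∎

### A.5 Proof of Theorem 4

*(a)* Suppose $u\in(A_{k-1},A_k]\cap(B_{l-1},B_l]$. Then $k\le l$, because $B_l\le A_l$. The treated cells with $B_j<u\le A_z$ are those with $k\le z\le j\le l-1$. There are $m(m+1)/2$ of them, where

$$
m=m(u)=l-k=G(u)+Jp(u)-J-r.
$$

The integral form of $M$, with $u=Jy$, gives

$$
\frac{Q^*}{J}=\int_0^{T/J}\frac{m(Jy)\{m(Jy)+1\}}{2Jp(Jy)G(Jy)}\,dy.
$$

The integrand is at most one, since the counted cells lie in $Jp$ sequences and in $l-1\le G$ periods.

Put $x=\{(\varrho-1)^2+2y\}^{1/2}$ and $s(x)=\min\{1,(\varrho^2-x^2)^{1/2}\}$. The formulas preceding (3) show that $T/J\to\varrho-1/2$. They also show that $G(Jy)/J\to x$ and $p(Jy)\to s(x)$ for $0<y<\varrho-1/2$. By dominated convergence,

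$$
\frac{Q^*}{J}\longrightarrow\psi(\varrho)=\int_{\varrho-1}^{\varrho}\frac{\{x+s(x)-\varrho\}^2}{2s(x)}\,dx.
$$

Split the integral at $x=(\varrho^2-1)^{1/2}$, and substitute $x=\varrho\cos\phi$ in the second part:

$$
\psi(\varrho)=\frac{(\sqrt{\varrho^2-1}-\varrho+1)^3}{6}+\varrho^2\int_0^{\arcsin(1/\varrho)}(1-\cos\phi)(1-\sin\phi)\,d\phi. \tag{8}
$$

The second term equals $\varrho^2\arcsin(1/\varrho)+\varrho\sqrt{\varrho^2-1}-\varrho^2-\varrho+1/2$. Expanding the cube shows that $\psi$ is the expression in braces in the theorem. In particular, $\psi(1)=(\pi-3)/2$. By (6), $Q_{\rm all}/J\to\psi_0(\varrho)=1/6-1/(12\varrho)$, which proves the limit.

For $\varrho>1$,

$$
\psi'(\varrho)=2\varrho\arcsin\frac1\varrho+2\varrho\sqrt{\varrho^2-1}-2\varrho^2-1=\sum_{k\ge1}\binom{2k}{k}\frac{(2\varrho)^{-2k}}{(2k+1)(k+1)}.
$$

The first term of the series is $\psi_0'(\varrho)$. Thus the nonnegative difference $\psi_0-\psi$ decreases while $\psi_0$ increases, so $\psi/\psi_0$ increases. The first term of (8) tends to $1/6$, so the ratio tends to one.

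*(b)* Put $\lambda=(1+J)/(r+J)$. For $r\ge1$, we have $(1+L_k)/(r+L_k)\le\lambda$. Lemma 2 gives

$$
Q_{\mathcal C_1}(r)\ge\lambda Q_{\mathcal C_1}(1)+(1-\lambda)Q_{\mathcal C_1}(\infty),
$$

and the same relation holds with equality for $Q_{\rm all}$. Hence

$$
\inf_{r\ge1}e_{\mathcal C_1}(r)=\min\{e_{\mathcal C_1}(1),e_{\mathcal C_1}(\infty)\}. \tag{9}
$$

At $r=1$, Theorem 1(b) lets us compare with any convex estimator. Let $t=J(J+1)/2$ and

$$
v_{zj}=z(J-j)-t(1-D_{zj}).
$$

This is the sum of the two-by-two comparisons with not-yet-treated controls in the decomposition of Goodman-Bacon (2021). It is balanced and nonnegative on treated cells. Using $\sum_{z\le j}z(J-j)=\binom{J+2}{4}=t(t-1)/6$ and $(\sum_zz^2)^2=t^2(8t+1)/9$, we find

$$
J\langle v,D\rangle=\frac{t(t-1)}6,\qquad J\langle v,v\rangle=\frac{t^2(8t+1)}9-2t\Big\{t^2-\frac{t(t-1)}6\Big\}+t^3=\frac{2t^2(t-1)}9.
$$

Thus $Q(v)=(t-1)/(8J)$, while (6) gives $Q_{\rm all}(1)=(t-1)/(6J)$. It follows that $e_{\mathcal C_1}(1)\ge3/4$. When $J=2$, this is the only convex estimator, so equality holds.

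At $r=\infty$, let $\nu$ be the number of sequences retained in period $j$, where $1\le j<J$. By Lemma 2, this period contributes

$$
J^{-1}\{(J-j)-(J-j)^2/\nu\} \tag{10}
$$

to the precision. Relative to $\nu=J$, the fraction lost is $(J-j)(J-\nu)/(j\nu)$.

If $\nu<J$, sequence $J-\nu$ is deleted, so $j(j+1)+\nu(\nu+1)\ge J(J+1)$. This gives both

$$
\nu(\nu+1)\ge(J-j)(J+j+1)\ge2(J-j)(j+1)\qquad\text{and}\qquad J-\nu\le\frac{j(j+1)}{J+\nu+1}\le\frac{j(j+1)}{2(\nu+1)}.
$$

The fraction lost is therefore at most $(J-j)(j+1)/\{2\nu(\nu+1)\}\le1/4$. Period $J$ contributes nothing to either fit. Hence $e_{\mathcal C_1}(\infty)\ge3/4$, and (9) proves (b).

*(c)* If $j/J\to y\in(0,1)$, then $\nu/J\to(1-y^2)^{1/2}$. The contributions (10) lie in $[0,1]$, so dominated convergence gives

$$
e_{\mathcal C_1}(\infty)\longrightarrow6\int_0^1\Big\{1-y-\frac{(1-y)^2}{\sqrt{1-y^2}}\Big\}\,dy=15-\frac{9\pi}2>6(\pi-3).
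$$

By (a), $e_{\mathcal C_1}(1)=e^*(1)\to6(\pi-3)$. The first limit now follows from (9). The second follows from $\inf_re_{\mathcal C_1}(r)\le\inf_re^*(r)\le e^*(1)$. ∎

### A.6 Proof of Theorem 5

We first show that the coefficients converge. Both $1/g_0=\tau^2/(1+h_0\tau^2)$ and $h_0/g_0$ are continuous in the variance components, including at $\tau^2=0$, and $\Sigma$ remains positive definite. For the fit on $\mathcal C_1$, continuity of the coefficients follows from Lemma 2.

For the estimator of Theorem 1, the vectors $c_z=(c_{z1},\dots,c_{zJ})^\top$ uniquely minimize $\sum_zc_z^\top\Sigma c_z/\pi_z$ over the fixed nonempty polyhedron

$$
\sum_zc_z=0,\qquad\sum_{z\le j}c_{zj}=1,\qquad c_{zj}\ge0\quad(z\le j).
$$

These minimizers are locally bounded in $\Sigma$, and every limit point minimizes the limiting objective. Uniqueness gives continuity. In both cases $c_{z0}=-(h_0/g_0)\sum_{j\ge1}c_{zj}$, so every $\hat c_{zj}$ converges in probability to a constant.

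Let $\bar\varepsilon_{zj}$ and $\bar\zeta_{zj}$ be the sequence means of $\bar Y_{ij}-E(\bar Y_{ij}\mid Z_i)$ and $\bar X_{ij}-E(\bar X_{ij})$. By A1–A3, $E(\bar Y_{ij}\mid Z_i=z)=E\{Y_{ijk}(0)\}+\delta_{zj}$, and the law of $\bar X_{ij}$ does not depend on $Z_i$. Since $\sum_z\hat c_{zj}=0$, we have the exact identity

$$
\hat\Delta-\theta_I=\sum_{z,j}\hat c_{zj}\,(\bar\varepsilon_{zj}-\hat\beta_X^\top\bar\zeta_{zj}).
$$

Apply the central limit theorem in each of the independent sequences, followed by Slutsky's theorem. Then $I^{1/2}(\hat\Delta-\theta_I)$ converges to a centered normal law with variance $\sum_z\sigma_z^2/\pi_z$. Here $\sigma_z^2$ is the variance of $U_i$ in sequence $z$ when $\hat c$ and $\hat\beta_X$ are replaced by their limits.

Each $s_z^2$ is a quadratic form in a sample covariance matrix, with convergent coefficients. Hence $s_z^2\to\sigma_z^2$ in probability, which proves the limit statements. The bounds on $\theta_I$ follow from Theorems 1 and 3, applied at the estimated variance components. ∎

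### A.7 Proof of (4)

By the Gauss–Markov theorem, the saturated average corresponds to the balanced array of least norm that equals one on treated cells with $j<J$ and zero in period $J$. On control cells, write $v_{zj}=-j/(J-j)+f_{zj}$, where $f_{\cdot j}$ lies in the range of $\Pi_{j+1}$. Balance requires $\sum_jf_{\cdot j}=-\omega$, where $\omega_z=J-z-\sum_{j<z}j/(J-j)$.

The component $E_k\omega$ can be shared among the $k$ periods $j<k$, and equal sharing minimizes the norm. The mean of $\omega_k-\omega_z$ over $z>k$ is $(J-k+1)/2+(J+k-1)/2=J$. By (5), the squared entries of $E_k\omega$ therefore sum to $J^2(J-k)/(J-k+1)$. Hence

$$
\sum_{z,j}v_{zj}^2=\sum_{j=1}^{J-1}\Big(j+\frac{j^2}{J-j}\Big)+J^2\sum_{k=1}^{J-1}\frac{J-k}{k(J-k+1)}=J^2\Big\{\frac{2J}{J+1}\sum_{k=1}^J\frac1k-1\Big\}.
$$

Together with $\sum_{z,j}v_{zj}D_{zj}=J(J-1)/2$ and (6), this gives (4). ∎
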